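# Morphisms of angular Gaussian and Cauchy models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, in all dimensions, the Markov kernels that carry every law of a real or complex angular Gaussian model to a law of another such model. Equivalently, we find all randomized transformations that preserve multivariate Cauchy laws. Apart from constants, they are built from linear maps, from holomorphic self-maps of the half-plane when the target is the real projective line, and from one exceptional kernel. The exception is the Funk transform, which turns the complex model of dimension one into a subfamily of the real model of dimension two. It follows that Letac's theorem on functions preserving Cauchy laws extends to all dimensions. Among the non-constant kernels of the list, only those induced by linear bijections commute with maximum likelihood estimation.

*AMS subject classifications:* 62H11; 62H05; 62B15; 58E20

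*Keywords:* Angular Gaussian; Multivariate Cauchy; Markov kernel; Funk transform; Equivariance; Harmonic morphisms

## 1. Introduction

The axis of a centred normal vector has an angular Gaussian law, which becomes a multivariate Cauchy law in an affine chart. Auderset, Mazza and Ruh [1] treat the real and complex versions together and settle the existence and uniqueness of their maximum likelihood estimates (MLE's). This gives two series of models, on the real and on the complex projective spaces, each stable under projective transformations. We ask how else these models are related. Given one observation from one of them, with unknown parameter, how can it be processed, possibly with auxiliary randomness, so that the result is again angular Gaussian?

For deterministic maps of the real line into itself the answer is due to Letac [10]: up to sign, they are the boundary values of inner functions. Letac [11] also showed that only Möbius transformations preserve the conformal Cauchy family of $\mathbb R^n$ for $n\ge2$. The case $n=2$ covers deterministic maps of the complex model of dimension one into itself. Knight and Meyer [8], Dunau and Sénateur [3] and Kato and McCullagh [5] solve the opposite problem, where the projective maps are given and the family is to be characterized. We know of no classification for the higher-dimensional models, for randomized maps, or for maps between a complex and a real model.

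Our main result (Theorem 1, Section 3) gives this classification. The many transformations that exist on the real line have no counterpart for other targets. On the other hand, one non-linear kernel goes from the complex projective line to the real projective plane. Theorem 2 is a converse to the equivariance of the MLE.

The starting point, that Cauchy expectations are harmonic in the parameter, is classical (see [10,12]). It leads us to harmonic morphisms. The dichotomy in Section 5 is an analogue of one found by Wood [14] in dimension four. Lemma 3 is the bounded case of the classification of harmonic morphisms of hyperbolic 3-space by Baird and Wood [2]. We prove both.

Section 2 describes the kernels and Section 4 establishes their regularity. Sections 5 and 6 treat the targets $\mathbb R\mathrm P^1$ and $\mathbb R\mathrm P^2$, and Section 7 reduces all other cases to these two. Section 8 is on maximum likelihood, and Appendix A proves Lemma 3.

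## 2. Four kinds of morphisms

Let $\mathbb F,\mathbb F'\in\{\mathbb R,\mathbb C\}$, let $q,r\ge1$, and put $d=q+1$, $N=r+1$. Given a positive definite self-adjoint matrix $\theta$ of order $d$, let $X\in\mathbb F^d$ be centred normal with $EXX^*=\theta$ and, in the complex case, $EXX^T=0$. The law $\mathcal G_\theta$ of its axis $[X]\in\mathbb F\mathrm P^q$ determines $\theta$ up to a positive factor. We write $\propto$ for equality up to such a factor. In the chart $y\mapsto[(y,1)]$, the law $\mathcal G_\theta$ with
$$\theta\propto\begin{pmatrix}\Sigma+\mu\mu^*&\mu\\ \mu^*&1\end{pmatrix}$$
is the *Cauchy law* of location $\mu$ and scatter $\Sigma>0$ [1, Section 2].

A Markov kernel $K$ from $\mathbb F\mathrm P^q$ to $\mathbb F'\mathrm P^r$ acts on measures by $KP=\int K(x,\cdot)\,dP(x)$. We call it a *morphism* if
$$K\mathcal G_\theta=\mathcal G_{\tau(\theta)}\quad\text{for all }\theta,$$
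and we call $\tau$ its *parameter map*. Kernels that agree almost everywhere for the uniform law $\mathcal G_I$ are identified. Morphisms can be composed.

**Constant kernels.** These are given by $K(x,\cdot)=\mathcal G_\eta$ for a fixed $\eta$.

**Linear kernels.** Let $A:\mathbb F^d\to\mathbb F'^N$ be real-linear and onto. If $\mathbb F'=\mathbb C$, we require that $\mathbb F=\mathbb C$ and that $A$ be complex-linear or conjugate-linear. Let $K_A([x],\cdot)$ be the law of $[A(\varepsilon x)]$, where $\varepsilon$ is uniform on the unit scalars of $\mathbb F$. As $\varepsilon X$ has the law of $X$, this is a morphism. For $\mathbb F=\mathbb F'$ it is the deterministic map $[x]\mapsto[Ax]$. For $\mathbb F'=\mathbb R$ we can write $Ax=\operatorname{Re}(\psi^*x)$, where the $d\times N$ matrix $\psi$ is injective on $\mathbb R^N$, and then
$$\tau(\theta)\propto\operatorname{Re}(\psi^*\theta\psi).\tag{1}$$

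**Holomorphic kernels.** For a real positive definite matrix $\tau$ of order 2, put $z(\tau)=(\tau_{12}+i\sqrt{\det\tau})/\tau_{22}$. This point of the upper half-plane $\mathbb H$ is the usual parameter of the Cauchy law $\mathcal G_\tau=\mathcal C(z)$. The vector $a=(1,-z)^T$ satisfies $a^T\tau a=0$, and differentiation gives
$$dz=\frac{i}{2\sqrt{\det\tau}}\;a^T(d\tau)\,a.\tag{2}$$

Let $h:\mathbb H\to\mathbb H$ be holomorphic and non-constant, with non-tangential boundary values $h(x)$. Put $K_h(x,\cdot)=\mathcal C(h(x))$, where $\mathcal C(y)=\delta_y$ for $y\in\mathbb R\cup\{\infty\}$. Poisson's formula, applied to the powers of $(h-i)/(h+i)$, gives $K_h\mathcal C(z)=\mathcal C(h(z))$. This kernel is deterministic exactly when $h$ is *inner*, i.e. has real boundary values almost everywhere. The choice $h(z)=z+i$ adds an independent Cauchy noise.

**The Funk kernel.** Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices. Identify $[x]\in\mathbb C\mathrm P^1$ with the point $\xi\in S^2$ given by $xx^*/\|x\|^2=(I+\xi\cdot\sigma)/2$. Let $\Phi(\xi,\cdot)$ be the law on $\mathbb R\mathrm P^2$ of a uniformly chosen axis orthogonal to $\xi$. On densities, $\Phi$ acts by averaging over great circles, as in Funk [4].

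**Proposition 1.** *The kernel $\Phi$ is a morphism from $\mathbb C\mathrm P^1$ to $\mathbb R\mathrm P^2$, with parameter map*
$$\tau(tI+\ell\cdot\sigma)\propto t^2I-\ell\ell^T\qquad(\ell\in\mathbb R^3,\ |\ell|<t).\tag{3}$$

**Proof.** Take $t=1$. The density of $\mathcal G_\theta$ with respect to the uniform law is $(1-|\ell|^2)/(1-\ell\cdot\xi)^2$. The density of $\Phi\mathcal G_\theta$ at a unit vector $y$ is its average over the circle $y^\perp$. The mean of $(1-\rho\cos\phi)^{-2}$ over $\phi$ is $(1-\rho^2)^{-3/2}$, and here $\rho^2=|\ell|^2-(\ell\cdot y)^2$. So the average is
$$\frac{1-|\ell|^2}{\big(1-|\ell|^2+(\ell\cdot y)^2\big)^{3/2}}=(\det\tau)^{-1/2}(y^T\tau^{-1}y)^{-3/2},\qquad\tau=I-\ell\ell^T.$$
This is the density of $\mathcal G_\tau$. □

**Remark 1.** The complex model on $\mathbb C\mathrm P^1$ is the spherical Cauchy family of [6] on $S^2$. Kent [7] observes that angle doubling identifies spherical Cauchy laws with real angular Gaussian laws on the circle only. Proposition 1 provides a randomized link on the sphere.

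## 3. Classification of morphisms, main result

**Theorem 1.** *Let $K$ be a Markov kernel from $\mathbb F\mathrm P^q$ to $\mathbb F'\mathrm P^r$. Suppose that $K\mathcal G_\theta$ is angular Gaussian for all $\theta$ in some non-empty open set. Then $K$ is a morphism, and one of the following holds.*

1. *$K$ is constant.*
2. *$K=K_A$ is linear.*
3. *The target is $\mathbb R\mathrm P^1$ and $K=K_hK_A$, with $A:\mathbb F^d\to\mathbb R^2$ real-linear and onto.*
4. *The source is complex, the target is $\mathbb R\mathrm P^2$ and $K=K_g\Phi K_A$, with $A:\mathbb C^d\to\mathbb C^2$ complex-linear and onto, and $g\in\mathrm{GL}(3,\mathbb R)$.*

In particular, every morphism from a real model to a complex one is constant. The next two consequences are proved in Section 7.

**Corollary 1.** *A Borel map $F:\mathbb F^q\to\mathbb F'^r$ sends every Cauchy law to a Cauchy law if and only if $\mathbb F=\mathbb F'$ and $F$ agrees almost everywhere with one of the following:*

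- *a map $y\mapsto(By+b)/(c^Ty+c_0)$, where $\begin{pmatrix}B&b\\c^T&c_0\end{pmatrix}$ has rank $r+1$;*
- *for $\mathbb F=\mathbb C$, the conjugate of such a map;*
- *for $\mathbb F=\mathbb R$ and $r=1$, such a map followed by an inner function.*

Univariate real Cauchy variables can be blurred by noise, and independent ones can be added. Neither operation has an analogue for any other target over the same field.

**Corollary 2.** *Let $\mathbb F=\mathbb F'$, and suppose that $r\ge2$ or $\mathbb F=\mathbb C$.*

(a) *Every non-constant morphism to $\mathbb F\mathrm P^r$ is deterministic.*

(b) *If a kernel from $\mathbb F\mathrm P^{q_1}\times\mathbb F\mathrm P^{q_2}$ to $\mathbb F\mathrm P^r$ sends every product $\mathcal G_{\theta_1}\otimes\mathcal G_{\theta_2}$ to an angular Gaussian law, then almost everywhere it depends on at most one of its two arguments.*

We use the following facts from [1, Theorems 1–3 and Eqs. (11), (12)]. Let $P$ be absolutely continuous with respect to $\mathcal G_I$. Then the log-likelihood of $P$ has a unique maximum $\mathrm{MLE}(P)$ among matrices of determinant 1, and its Hessian there is non-degenerate. This maximum is characterized by
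$$\int\frac{xx^*}{x^*\theta^{-1}x}\,dP([x])=\frac{\theta}{d}.\tag{4}$$
The MLE is equivariant under projective transformations [1, Appendix A]. Our second theorem is a converse.

**Theorem 2.** *A non-constant morphism $K$ with parameter map $\tau$ satisfies*
$$\mathrm{MLE}(KP)\propto\tau(\mathrm{MLE}(P))\quad\text{for all absolutely continuous }P$$
*if and only if $K=K_A$ with $A$ bijective.*

Besides the projective transformations and their conjugates, this leaves only the kernels from $\mathbb C\mathrm P^q$ to $\mathbb R\mathrm P^{2q+1}$ that forget the complex structure.

## 4. Regularity of morphisms

Let $u$ be a complex-valued real-analytic function of a Hermitian matrix $\theta$. We extend its derivatives $du$, $D^2u,\dots$ complex-multilinearly to all complex matrices.

**Lemma 1.** *Let $\varphi$ be a bounded Borel function on $\mathbb F\mathrm P^q$ and put $u(\theta)=\int\varphi\,d\mathcal G_\theta$. Then $u$ is analytic and homogeneous of degree 0. It vanishes identically only if $\varphi=0$ almost everywhere. If $\mathbb F=\mathbb C$, then*
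$$D^2u(xy^T,x'y'^T)=D^2u(xy'^T,x'y^T)\qquad(x,x',y,y'\in\mathbb C^d).\tag{5}$$

**Proof.** We have $u(\theta)=E\varphi([X])$. Up to an analytic non-vanishing factor, this is the Laplace transform, evaluated at a multiple of $\theta^{-1}$, of the image of $\varphi([x])\,dx$ under $x\mapsto xx^*$. As $[x]$ is a function of $xx^*$, the assertions of analyticity and uniqueness follow.

With a suitable normalization, the Fourier transform of the complex normal density is $\exp(-\zeta^*\theta\zeta)$. Differentiation in the directions $xy^T$ and $x'y'^T$ multiplies it by $(\zeta^*x)(y^T\zeta)(\zeta^*x')(y'^T\zeta)$, which is symmetric in $y,y'$. This gives (5). □

**Proposition 2.** *Under the hypothesis of Theorem 1, $K$ is a morphism. Its parameter map, normalized by $\det\tau=1$, is analytic and determines $K$.*

**Proof.** The laws $\mathcal G_\theta$ are mutually equivalent, hence so are the laws $K\mathcal G_\theta$. The latter are therefore absolutely continuous, and we may put $\tau(\theta)=\mathrm{MLE}(K\mathcal G_\theta)$. The log-likelihood of $K\mathcal G_\theta$ at $\eta$ is jointly analytic in $(\theta,\eta)$. So $\tau$ is analytic by the implicit function theorem.

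We have $\mathrm{MLE}(\mathcal G_\eta)\propto\eta$ by Jensen's inequality. Thus, for bounded $\varphi$, the analytic function $\int\varphi\,dK\mathcal G_\theta-\int\varphi\,d\mathcal G_{\tau(\theta)}$ vanishes on an open set, hence everywhere. The last assertion follows from Lemma 1. □

It remains to find the parameter maps. Until the middle of Section 7, the source is complex and the target is real.

## 5. Morphisms to the real projective line

**Theorem 3.** *Let $u$ be a bounded, non-constant, analytic function on the positive definite Hermitian matrices of order $d$, homogeneous of degree 0. Suppose that $u$ and $u^2$ satisfy* (5). *Then*
$$u(\theta)=k\big(z(\operatorname{Re}\psi^*\theta\psi)\big)$$
*for some holomorphic function $k$ on $\mathbb H$ and some $d\times2$ matrix $\psi$ of complex rank 2. At every $\theta$ there are vectors $v,w$ such that*
$$du(B)=w^*Bv\quad\text{for all }B,\qquad w^*\theta v=0.\tag{6}$$
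*Where $du\neq0$, they form a basis of the range $\Pi$ of $\psi$.*

**Proof.** Since $D^2(u^2)=2uD^2u+2\,du\otimes du$, Eq. (5) shows that the bilinear form $(x,y)\mapsto du(xy^T)$ has rank at most one. Together with Euler's relation $du(\theta)=0$, this gives (6). Where $du\ne0$, the vectors $v,w$ are therefore independent, and $u$ is a submersion to $\mathbb C$.

*Step 1: a dichotomy.* Write $U(x,x';y,y')=D^2u(xy^T,x'y'^T)$, and define $U_3$ in the same way from $D^3u$. By (5), both are symmetric in their $x$-arguments and, separately, in their $y$-arguments.

Choose $e,f\in\mathbb C^d$ and a small ball $O$ on which $\lambda=du(ef^T)\neq0$. Normalize $v$ by $f^Tv=1$, so that $v$ and $w$ are analytic on $O$. For fixed $x_0,y_0\in\mathbb C^d$, put
$$x=x_0-\lambda^{-1}du(x_0f^T)\,e,\qquad y=y_0-\lambda^{-1}du(ey_0^T)\,f.$$
At each point of $O$, these range over all vectors with $w^*x=0$ and $y^Tv=0$. The product rule applied to (6) gives $D^2u(xy^T,\cdot)=0$. So $U$ vanishes whenever both $x$ and $y$ are among its arguments.

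The derivatives of $x$ and $y$ in the direction $x''y''^T$ are $-\lambda^{-1}U(x,x'';f,y'')e$ and $-\lambda^{-1}U(e,x'';y,y'')f$. Differentiating $U(x,x';y,y')=0$ therefore gives
$$\lambda U_3(x,x',x'';y,y',y'')=U(x,x'';f,y'')\,U(e,x';y,y')+U(e,x'';y,y'')\,U(x,x';f,y').$$
Take $x'=x$ and $x''=e$ at the point considered. For $(y',y'')=(y,f)$ the right side is 0. For $(y',y'')=(f,y)$ it is $U(e,e;y,y)\,U(x,x;f,f)$. The left side is the same in both cases, so this product vanishes. By analyticity in $(\theta,x_0,y_0)$, one factor vanishes identically.

Replacing $u(\theta)$ by $u(\theta^T)$ exchanges the two factors and does not affect the theorem. So suppose that $U(e,e;y,y)\equiv0$. By polarization, the functional $D^2u(ey^T,\cdot)$ vanishes on $x'y'^T$ whenever $w^*x'=0$ or $y'^Tv=0$. These matrices span $\ker du$, so the functional is a multiple of $du$. But it equals $\lambda\,d(y_0^Tv)$. After shrinking $O$, we conclude that $v=V(u)$ with $V$ holomorphic.

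*Step 2: the differential along lines.* Fix $\theta_0\in O$. Let $v_0$, $w_0$, $v_0'$ be the values of $v$, $w$, $V'(u)$ at $\theta_0$. Let $B$ be Hermitian with $Bv_0=0$, and put $\theta_t=\theta_0+tB$.

The function $c(t)=u(\theta_t)$ solves $\dot c=w(\theta_t)^*BV(c)$, and so does the constant $u(\theta_0)$. Hence $c$ is constant for small $t$. For any $C$, differentiating $du(B)=w^*BV(u)$ in the direction $C$ now gives
$$\frac{d}{dt}\,du_{\theta_t}(C)=\big(w(\theta_t)^*Bv_0'\big)\,du_{\theta_t}(C).$$
As $du_{\theta_t}(C)=w(\theta_t)^*Cv_0$, this is a Riccati equation for $w(\theta_t)^*$. Its solution yields
$$(1-t\,w_0^*Bv_0')\,du_{\theta_t}=du_{\theta_0}.\tag{7}$$
By analyticity, (7) holds for all $t$ with $\theta_t>0$.

If $v_0,w_0,v_0'$ were independent, we could choose $p\in\mathbb C^d$ with $p^*v_0=0$ and $p^*w_0=p^*v_0'=1$. Then $B=pp^*$ and $t=1$ in (7) would give $du_{\theta_0}=0$. So $V'(u)\in\operatorname{span}(v,w)$ throughout $O$.

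*Step 3: reduction to $d=2$.* Suppose that $V$ is constant, say the last basis vector. Then $du(B)=0$ for all complex $B$ with $BV=0$, first on $O$ and then everywhere. In the coordinates $(\mu,\Sigma)$ of Section 2, this says that $u$ is independent of $\Sigma$ and holomorphic in $\mu\in\mathbb C^q$. Liouville's theorem makes $u$ constant, a contradiction.

So, after shrinking $O$, the vectors $V$ and $V'$ are independent. The plane $\operatorname{span}(v,w)=\operatorname{span}(V(u),V'(u))$ is then a smooth function $\Pi(u)$ of $u$ alone. Let $\theta_0\in O$ and $\Pi_0=\Pi(u(\theta_0))$. If the Hermitian form $B$ vanishes on $\Pi_0$, then $c(t)=u(\theta_0+tB)$ satisfies $|\dot c|\le\text{const}\,|c-c(0)|$ for small $t$. Thus $c$ is constant for small $t$, and by analyticity as long as $\theta_0+tB>0$. Hence $u(\theta)=u(\theta_0)$ whenever $\theta|_{\Pi_0}\propto\theta_0|_{\Pi_0}$.

Suppose that $\theta_1\in O$ has a plane $\Pi_1\ne\Pi_0$. Rescale $\theta_1$ to agree with $\theta_0$ on $\Pi_0\cap\Pi_1$, which has dimension at most 1. The forms $\theta_0|_{\Pi_0}$ and $\theta_1|_{\Pi_1}$ then have a common positive definite extension: declare the orthogonal complements of $\Pi_0\cap\Pi_1$ in the two planes to be orthogonal. It follows that $u(\theta_0)=u(\theta_1)$, whence $\Pi_0=\Pi_1$, a contradiction.

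So $\Pi$ is constant on $O$. By analyticity, $du(B)=0$ everywhere for all $B$ vanishing on $\Pi$. Thus $u$ depends only on $\theta|_\Pi$, and $v,w\in\Pi$ wherever $du\ne0$. We may now assume $d=2$.

*Step 4.* By Lemma 3 of Appendix A, $du(n)\equiv0$ for some indefinite Hermitian matrix $n$. In a suitable basis $n=\begin{pmatrix}0&i\\-i&0\end{pmatrix}$, so $u$ depends only on $\operatorname{Re}\theta$. Where $du\ne0$, the vector $\bar w$ in (6) is then parallel to $v$, and $v^T(\operatorname{Re}\theta)v=0$. By (2), $du$ is at each point a multiple of $dz$ or of $d\bar z$. By analyticity, $u$ is holomorphic or antiholomorphic in $z$. Changing the sign of one basis vector reduces the second case to the first. □

Now let $K$ be a non-constant morphism to $\mathbb R\mathrm P^1$. Put $\chi(z)=(z-i)/(z+i)$ and $u=\chi(z(\tau(\theta)))$. For $m=1,2$ we have
$$u^m=\int\chi^m\,dK\mathcal G_\theta,$$
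so Lemma 1 and Theorem 3 apply. Hence $z(\tau(\theta))=h(z(\operatorname{Re}\psi^*\theta\psi))$, and $K$ falls under case 3 of Theorem 1.

## 6. Morphisms to the real projective plane

Regard $\tau(\theta)$ as a quadratic form on $\mathbb R^N$. Its restriction $\tau_H$ to a subspace $H$ of dimension at least 2, taken up to scale, is the parameter map of $K$ followed by a linear kernel. So Theorem 3 applies to each real plane $\Lambda$ for which $\tau_\Lambda$ is not constant. It provides two objects *that do not depend on $\theta$*:

- a complex plane $\Pi(\Lambda)$ such that $\tau_\Lambda$ depends only on $\theta|_{\Pi(\Lambda)}$;
- an indefinite Hermitian form $n(\Lambda)$ on $\Pi(\Lambda)$, unique up to a real factor, along which $\tau_\Lambda$ is invariant.

In this section $N=3$ and $\tau$ is not constant. Call $\theta$ *regular* if $d\tau_\theta\ne0$. Regular points are dense.

Fix a regular $\theta$ and let $Q=\{a\in\mathbb C^3:a^T\tau(\theta)a=0\}$. Each non-zero $a\in Q$ gives a real plane $\Lambda_a=\operatorname{span}(\operatorname{Re}a,\operatorname{Im}a)$, and every plane arises in this way. Define matrices $M(a)$ by
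$$\operatorname{tr}(M(a)B)=a^T\,d\tau_\theta(B)\,a.$$
Then $M(\bar a)=M(a)^*$ and $\operatorname{tr}(M(a)\theta)=0$. Also, $M$ does not vanish identically on $Q$, because a quadratic form vanishing on $Q$ is a multiple of $\tau(\theta)$, while $\det\tau=1$. By (2) and (6), $M(a)$ has rank at most one for $a\in Q$. If it is non-zero, the ranges of $M(a)$ and $M(a)^*$ span $\Pi(\Lambda_a)$.

**Lemma 2.** *At a regular point $\theta$, one of the following holds.*

(I) *There is an injective complex-linear map $\psi:\mathbb C^3\to\mathbb C^d$ such that $\tau(\theta)\propto\operatorname{Re}(\psi^*\theta\psi)$ and $\Pi(\Lambda)=\psi(\Lambda+i\Lambda)$ for every real plane $\Lambda$.*

(II) *There are a complex plane $\Pi$, a real linear form $f\ne0$ on $\mathbb R^3$, and a linear map $S$ from $\mathbb R^3$ to Hermitian matrices with range in $\Pi$, such that $M(a)=f(a)S(a)$ on $Q$. Moreover, $S(a)$ has rank one for $a\in Q\setminus\{0\}$, $\operatorname{tr}(S(\cdot)\theta)=0$, and $\Pi(\Lambda)=\Pi$ for all $\Lambda\neq\ker f$.*

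**Proof.** In a $\tau(\theta)$-orthonormal basis, $Q$ is parametrized by
$$a(s)=i\,\big(s_1^2-s_2^2,\ i(s_1^2+s_2^2),\ 2s_1s_2\big),\qquad s\in\mathbb C^2.$$
Quadratic forms in $s$ are the same as linear forms in $a$. With $js=(-\bar s_2,\bar s_1)$ we have $a(js)=\overline{a(s)}$ and $j^2=-1$.

The entries of $M(a(s))$ are binary quartics. By unique factorization, $M=p(s)\,v(s)\,w(js)^*$, where $p$ is a form and each of $v,w$ is a vector of forms without common zero in $s\neq0$. The relation $M(\bar a)=M(a)^*$ shows that $w$ is a constant multiple of $v$. So we may write
$$M=p(s)\,v(s)\,v(js)^*,\qquad \deg p+2m=4,\qquad p(js)=(-1)^m\,\overline{p(s)},$$
where $m=\deg v$. The case $m=0$ contradicts $\operatorname{tr}(M\theta)=0$.

If $m=2$, then $p$ is constant and $v(s)=\psi a(s)$ with $\psi$ linear. The trace condition says that $a^T\psi^*\theta\psi\,a=0$ on $Q$. So $\operatorname{Re}(\psi^*\theta\psi)\propto\tau(\theta)$. In particular $\ker\psi\subset Q$, and $\psi$ is injective since $v$ has no zero. This is (I).

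If $m=1$, then $v$ is a linear injection onto a plane $\Pi$, and $p=if(a)$ with $f$ real. The matrix $S(a)=i\,v(s)v(js)^*$ is linear in $a$ and satisfies $S(\bar a)=S(a)^*$. This gives (II). □

We shall use an elementary fact: if two linear maps take parallel values at every point and one has rank at least two, then the other is a multiple of it.

**The generic case.** Suppose that (I) holds at some point. Then the planes $\Pi(\Lambda)$ are all distinct, so (II) never occurs. Let $\psi,\tilde\psi$ be the maps at two regular points. Intersecting the planes $\Pi(\Lambda)$ shows that $\tilde\psi b\in\mathbb C\,\psi b$ for all real $b$. Taking for $b$ three basis vectors and their sum, we see that $\tilde\psi$ is a multiple of $\psi$. So (1) holds with a single $\psi$ on a dense set, hence everywhere, and $K$ is linear.

**The exceptional case.** Suppose that (II) holds at every regular point. Then $\Pi$ is the same at all of them, and $d\tau(B)=0$ for every $B$ vanishing on $\Pi$. So $\tau$ depends only on $\theta|_\Pi$, and we regard $\theta$ as an element of the space $E$ of Hermitian matrices of order 2.

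Give $E$ the Lorentz form $\langle B,B\rangle=\det B$. For $\theta>0$, the expression
$$|B|_\theta^2=\langle B,\theta\rangle^2-\langle\theta,\theta\rangle\langle B,B\rangle$$
is a positive definite form on $E/\mathbb R\theta$.

At a regular $\theta$, write $\operatorname{tr}(S(b)B)=2\langle\hat Sb,B\rangle$, so that $\hat Sb$ is the adjugate of $S(b)$. Then $\hat S$ maps $\mathbb R^3$ into the negative definite space $\theta^\perp$, and $\langle\hat Sa,\hat Sa\rangle=\det S(a)=0$ on $Q$. Hence $\hat S$ is a similarity from $(\mathbb R^3,\tau(\theta))$ onto $\theta^\perp$. Put $T_\theta=\hat S\,\tau(\theta)^{-1}$. Then, as forms in $\nu\in\mathbb R^3$,
$$|T_\theta\nu|_\theta^2\propto\nu^T\tau(\theta)^{-1}\nu.$$

Let $\Lambda=\{b:b^T\nu=0\}$ be different from $\ker f$. The kernel of $d\tau_\Lambda$ at $\theta$ is $(\hat S\Lambda)^\perp=\operatorname{span}(\theta,T_\theta\nu)$. Writing $n(\nu)=n(\Lambda)$, we conclude that $n(\nu)$ is a non-zero multiple of $T_\theta\nu$ modulo $\theta$.

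We claim that $n(\nu)$ can be chosen linear in $\nu$. Take two non-proportional regular points $\theta_0,\theta_1$, and let $L$ be their span. Modulo $L$, the maps $T_{\theta_0}$ and $T_{\theta_1}$ have rank two and take parallel values. So
$$T_{\theta_0}\nu-\lambda T_{\theta_1}\nu=\alpha(\nu)\theta_0+\beta(\nu)\theta_1$$
for a constant $\lambda\ne0$ and linear forms $\alpha,\beta$. Put
$$T\nu=T_{\theta_0}\nu-\alpha(\nu)\theta_0=\lambda T_{\theta_1}\nu+\beta(\nu)\theta_1.$$
The linear map $T$ is injective. For generic $\nu$, the vector $n(\nu)$ lies in $\operatorname{span}(\theta_0,T\nu)\cap\operatorname{span}(\theta_1,T\nu)=\mathbb R\,T\nu$, which proves the claim.

At any regular $\theta$, the map $T$ is therefore a non-zero multiple of $T_\theta$ modulo $\theta$. Consequently
$$\nu^T\tau(\theta)^{-1}\nu\;\propto\;\langle T\nu,\theta\rangle^2-\langle\theta,\theta\rangle\langle T\nu,T\nu\rangle.\tag{8}$$

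The range of $T$ is a hyperplane in which indefinite matrices are dense, so it contains no definite matrix. Its Lorentz normal is thus semidefinite, and in a suitable basis of $\Pi$ it is $I$ or $\operatorname{diag}(1,0)$. By a change of basis in $\mathbb R^3$, we may take for $T$ any isomorphism onto this hyperplane.

*The normal is $I$.* Take $T\nu=\nu\cdot\sigma$ and $\theta=tI+\ell\cdot\sigma$. The right side of (8) has matrix $\ell\ell^T+(t^2-|\ell|^2)I$, whose inverse is proportional to $t^2I-\ell\ell^T$. By (3), $K$ falls under case 4 of Theorem 1.

*The normal is $\operatorname{diag}(1,0)$.* Take
$$T\nu=\begin{pmatrix}2\nu_3&\nu_1+i\nu_2\\ \nu_1-i\nu_2&0\end{pmatrix},\qquad\theta=\begin{pmatrix}\Sigma+|\mu|^2&\mu\\ \bar\mu&1\end{pmatrix},\qquad\mu=\mu_1+i\mu_2.$$
The right side of (8) is $(\nu_3-\mu_1\nu_1-\mu_2\nu_2)^2+\Sigma(\nu_1^2+\nu_2^2)$. Up to a factor, this is the inverse covariance form of $(\operatorname{Re}X_2,-\operatorname{Im}X_2,\operatorname{Re}X_1)$. So $K$ is linear.

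## 7. The remaining cases

**Proof of Theorem 1.** By Proposition 2 we may assume that $K$ is a non-constant morphism.

*Part 1: complex source, real target.* Sections 5 and 6 cover $N\le3$, so let $N\ge4$. For each 3-dimensional subspace $H\subset\mathbb R^N$, the map $\tau_H$ is constant, linear, or of *Funk type* (case 4). We first exclude the Funk type. For this we may restrict to a 4-dimensional subspace containing $H$, and so assume $N=4$.

Suppose that $\tau_H\propto t^2I-\ell\ell^T$, where $\theta|_\Pi=tI+\ell\cdot\sigma$. Call the ray $\ell=0$ the *centre*. Let $\Lambda\subset H$ be a plane with normal $\nu$, and let $\ell_\Lambda$ be the projection of $\ell$ on $\Lambda$. Then $\tau_\Lambda\propto t^2I-\ell_\Lambda\ell_\Lambda^T$. This map is non-constant, its differential vanishes exactly where $\ell_\Lambda=0$, and $n(\Lambda)=\nu\cdot\sigma$. So $\tau_\Lambda$ determines $\Pi$ and the centre, which is the only critical ray Lorentz-orthogonal to $n(\Lambda)$.

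In contrast, the restriction of a linear or constant parameter map to a plane is constant or has no critical point. Every other 3-dimensional subspace $H'$ meets $H$ in a plane. Hence every $\tau_{H'}$ is of Funk type, with the same $\Pi$ and the same centre.

Choose $\theta_0$ restricting to the centre and $\theta$ not restricting to it. By (3), the eigenvalues of $\tau_{H'}(\theta)$ relative to $\tau_{H'}(\theta_0)$ have the pattern $\lambda=\lambda>\lambda'$ for every $H'$. Diagonalize $\tau(\theta)$ relative to $\tau(\theta_0)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_4$. The first three eigenvectors give $\lambda_2>\lambda_3$, and the last three give $\lambda_2=\lambda_3$. This contradiction excludes the Funk type.

We now glue the linear maps, for any $N\ge4$. Choose a plane $\Lambda=\operatorname{span}(b_1,b_2)$ with $\tau_\Lambda$ non-constant. For each 3-dimensional $H\supset\Lambda$ we have $\tau_H\propto\operatorname{Re}(\psi_H^*\theta\psi_H)$, where $\psi_Hb_1$ and $\psi_Hb_2$ are independent over $\mathbb C$. Write $\|v\|_\theta^2=v^*\theta v$. For two such subspaces $H,H'$ and independent $b,b'\in\Lambda$,
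$$\|\psi_Hb\|_\theta^2\,\|\psi_{H'}b'\|_\theta^2=\|\psi_{H'}b\|_\theta^2\,\|\psi_Hb'\|_\theta^2 .$$
Each factor is linear in $\theta$. Unique factorization gives $\psi_{H'}b\in\mathbb C\,\psi_Hb$ for all $b\in\Lambda$. So we may rescale the $\psi_H$ to agree on $\Lambda$, and they then define a map $\psi$ on $\mathbb R^N$.

Put $v_i=\psi(b_i)$ and renormalize $\tau$ by $b_1^T\tau(\theta)b_1=\|v_1\|^2_\theta$. Then, for all $b\in\mathbb R^N$,
$$b^T\tau(\theta)b=\|\psi(b)\|_\theta^2,\qquad b_i^T\tau(\theta)b=\operatorname{Re}\big(v_i^*\theta\,\psi(b)\big)\quad(i=1,2).$$
If $\operatorname{Re}(v_i^*\theta v)=0$ for all $\theta$, then $v\in i\mathbb R\,v_i$. So the last two equations determine $\psi(b)$. Their left sides are linear in $b$, hence $\psi$ is real-linear. Thus (1) holds and $K$ is linear.

*Part 2: real source, real target.* Precede $K$ by the linear kernel of $\operatorname{Re}:\mathbb C^d\to\mathbb R^d$. The result is a non-constant morphism with parameter map $\tau(\operatorname{Re}\theta)$, to which Part 1 applies. This map is invariant along $iJ$ for every real antisymmetric $J$.

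In cases 2 and 3, $\psi$ has complex rank at least two. As $h$ has discrete fibres, the invariance makes $\operatorname{Re}(\psi^*iJ\psi)$ a real multiple of $\operatorname{Re}(\psi^*\theta\psi)$ for every $\theta$. The latter is not constant up to scale, so $\operatorname{Re}(\psi^*iJ\psi)=0$ for all $J$. This says that $(\operatorname{Re}\psi)b$ and $(\operatorname{Im}\psi)b$ are parallel for all real $b$. One of the two matrices has rank at least two, since otherwise $\psi$ would have complex rank at most one. So $\psi$ is a complex multiple of a real matrix, and $K$ falls under the same case with real source.

In case 4, the map (3) is at most two-to-one on rays, so in the same way every $iJ$ vanishes on $\Pi$. Then each vector of $\Pi$ is a multiple of a real vector. This is impossible: for independent real $v,w\in\Pi$, it fails for $v+iw$.

*Part 3: complex target.* Follow $K$ by the linear kernel of the identification $\mathbb C^N=\mathbb R^{2N}$, whose parameter map is injective. As $2N\ge4$, the result is a linear kernel $K_A$. The covariance of $AX$ is proportional to the real form of $\tau(\theta)$. So $AX$, viewed in $\mathbb C^N$, satisfies $E(AX)(AX)^T=0$ for all $\theta$.

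If $\mathbb F=\mathbb R$, then $A\theta A^T=0$ for all symmetric $\theta$, which forces $A=0$. So $\mathbb F=\mathbb C$. Writing $Ax=A_1x+A_2\bar x$, we get
$$A_1\theta A_2^T+A_2\theta^TA_1^T=0$$
for all Hermitian $\theta$, hence for all complex $\theta$. Taking $\theta=xy^T$ shows that $A_1=0$ or $A_2=0$. So $A$ defines a linear kernel to $\mathbb C\mathrm P^r$ with the same parameter map as $K$. □

**Proof of Corollary 1.** We pick out the deterministic kernels in Theorem 1. Those of cases 1 and 4 are not deterministic.

Let $\mathbb F=\mathbb C$, $\mathbb F'=\mathbb R$ and $Ax=\operatorname{Re}(\psi^*x)$. Then $Ax$ and $A(ix)$ are independent for almost all $x$. Otherwise the ratio of two coordinates of $\psi^*x$ would be a real-valued meromorphic function, hence constant, and $A$ would not be onto. So $K_A(x,\cdot)$ is an angular Gaussian law on a projective line. Neither it nor its image under a kernel $K_h$ is a point mass.

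There remain the linear kernels with $\mathbb F=\mathbb F'$, and the kernels $K_hK_A$ with real source and $h$ inner. □

**Proof of Corollary 2.** Part (a) is immediate from Theorem 1. For (b), integrating the second argument against $\mathcal G_{\theta_2}$ gives a morphism in the first. If this morphism is deterministic for some $\theta_2$, say $x_1\mapsto\delta_{F(x_1)}$, then $K(x_1,x_2,\cdot)=\delta_{F(x_1)}$ almost everywhere. Otherwise it is constant for every $\theta_2$, and the uniqueness argument of Lemma 1, applied to the product, shows that $K$ does not depend on $x_1$. □

## 8. Equivariance of MLE's

**Proof of Theorem 2.** If $A$ is bijective and $\mathbb F=\mathbb F'$, the assertion is equivariance, together with the invariance of (4) under conjugation. For the identification $\mathbb C^d=\mathbb R^{2d}$, take $\theta=I$. The average of $yy^T$ over $y=\varepsilon x$ is half the real form of $xx^*$. So (4) for $P$ implies (4) for $K_AP$. Equivariance gives the general case.

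Conversely, suppose that $K$ commutes with the MLE. Fix any $\theta$ and choose bases in which $\theta=I$ and $\tau(\theta)=I$. Put
$$\Gamma(x)=\int\frac{yy^*}{\|y\|^2}\,K(x,dy).$$
Let $\varphi$ be real, bounded and orthogonal in $L^2(\mathcal G_I)$ to the entries of $xx^*/\|x\|^2$. For small $\epsilon$, the law $P=(1+\epsilon\varphi)\mathcal G_I$ satisfies (4) at $I$. Hence so does $KP$, which means that $\varphi$ is orthogonal to the entries of $\Gamma$. It follows that

(∗) *$\Gamma(x)$ is almost everywhere a linear function of $xx^*/\|x\|^2$.*

Moreover $\Gamma$ is not constant, since otherwise every $K\mathcal G_\eta$ would have MLE equal to $I$.

In cases 2–4 of Theorem 1, $\ker A$ therefore contains no $\mathbb F$-line $\mathbb Fw$. Indeed, the continuous version of $\Gamma$ would satisfy $\Gamma(x)=\Gamma(x+tw)\to\Gamma(w)$ as $t\to\infty$. This settles case 2 for $\mathbb F=\mathbb F'$, and gives $q=1$ in cases 3 and 4.

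*Case 2, from complex to real.* Let $Y$ be the matrix with columns $Ax$ and $A(ix)$. Integration over $\varepsilon$ gives $\Gamma(x)=(YY^T)^{1/2}/\operatorname{tr}(YY^T)^{1/2}$. Suppose that $Ax_0=0$ with $x_0\ne0$. Then $A(ix_0)\ne0$, and we can choose $x_1$ with $Ax_1$ independent of $A(ix_0)$. Along $x_0+tx_1$, the second largest eigenvalue of $\Gamma$ has exact order $|t|$. But by (∗), $\Gamma$ is a smooth positive semidefinite function of $t$, of rank one at $t=0$. So this eigenvalue is $O(t^2)$, a contradiction. Thus $A$ is bijective.

*Case 3, real source.* We may take $K=K_h$ and regard $h$ as a self-map of the unit disc with $h(0)=0$. Then (∗) says that $h(\zeta)$ is a combination of $1,\zeta,\bar\zeta$ on the circle, so $h(\zeta)=a\zeta$. Let $m_p(\zeta)=(\zeta-p)/(1-\bar p\zeta)$ for $0<|p|<1$. The same reasoning applies to $m_{h(p)}\circ h\circ m_p^{-1}$, which therefore fixes $\infty$. This gives $a/\bar p=1/\overline{ap}$, so $|a|=1$ and $K$ is linear.

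*Case 3, complex source.* We may take $A=\operatorname{Re}$ on $\mathbb C^2$. On the hemisphere $\operatorname{Im}(x_1/x_2)>0$ we have $K(x,\cdot)=\mathcal C(h(x_1/x_2))$. So (∗), at $\theta=I$, makes a non-constant affine function of $\xi\in S^2$ holomorphic there. This is impossible, since such a function is not harmonic on any open subset of $S^2$.

*Case 4.* At the centre, $\Gamma=(I-\xi\xi^T)/2$. This is not affine in $\xi$, contrary to (∗). □

## Appendix A. Bounded harmonic morphisms of hyperbolic 3-space

For $d=2$, Eq. (5) is the wave equation of the Lorentz form $\det$. Its solutions that are homogeneous of degree 0 are the harmonic functions on the hyperbolic space $\{\theta>0:\det\theta=1\}$. So the function $u$ of Theorem 3 is a harmonic morphism, and the following lemma is contained in the classification of [2]. The proof below uses only Steps 1–3 of Section 5.

**Lemma 3.** *If $d=2$ and $u$ satisfies the hypotheses of Theorem 3, then $du(n)\equiv0$ for some indefinite Hermitian matrix $n$.*

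**Proof.** Consider a point where $du\ne0$, and take non-zero $x,y$ as in Step 1. As $du(\theta)=0$ and $\det\theta\neq0$, we have $\theta=\alpha\,xf^T+\beta\,ey^T+\kappa\,xy^T$ with $\alpha\beta\ne0$. Evaluate Euler's relation $D^2u(\theta,\cdot)=-du$ on $ey^T$ and on $xf^T$. This shows that both factors in Step 1 vanish.

Write $[v]=[(\zeta,1)]$ and $[w]=[(\omega,1)]$, with $\zeta\neq\omega$ in $\mathbb C\cup\{\infty\}$. Locally, $\zeta$ is then a holomorphic and $\omega$ an antiholomorphic function of $u$. Neither is constant, by the first paragraph of Step 3.

The set $\gamma(\zeta,\omega)=\{\theta>0:w^*\theta v=0\}$ is, up to scale, a geodesic, and we call $\zeta,\omega$ its *ends*. By (7), $du$ is a non-zero multiple of $B\mapsto w^*Bv$ along the whole of it. So the set $\{du\ne0\}$ is a disjoint union of such geodesics, which we call *fibres*. The geodesic $\gamma(0,\infty)$ consists of the diagonal matrices. For finite $\zeta,\omega$, it meets $\gamma(\zeta,\omega)$ exactly when $\zeta\bar\omega$ is a negative real number.

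Distinct fibres have no common end. Otherwise, in a suitable basis, they are $\gamma(0,\infty)$ and $\gamma(0,\omega_0)$ with $\omega_0\ne0,\infty$. Let a fibre run around the second one, with $u$ describing a small circle. Then the product of one end and the conjugate of the other winds around 0, and so takes a negative value. The corresponding fibre meets $\gamma(0,\infty)$, a contradiction.

Hence the ends $\zeta$ and the ends $\omega$ form disjoint open sets $\Omega$ and $\Omega'$, and $\zeta\mapsto\omega$ is an antiholomorphic bijection $R:\Omega\to\Omega'$. Choose the basis so that $0\in\Omega$ and $R(0)=\infty$. Then $\Omega$ is bounded, and
$$G(\zeta)=\zeta\,\overline{R(\zeta)}$$
is a bounded holomorphic function on $\Omega$ with $G(0)\ne0$.

Let $\zeta_m\to\zeta\in\partial\Omega$, and suppose that $R(\zeta_m)\to\omega\ne\zeta$. The fibres $\gamma(\zeta_m,R(\zeta_m))$ converge to $\gamma(\zeta,\omega)$. This geodesic lies in the critical set of $u$, since otherwise it would be a fibre and $\zeta$ would belong to $\Omega$.

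The critical set is analytic, hence a countable union of connected analytic submanifolds [9]. None of them is a surface, because a harmonic function with zero gradient on an analytic surface is constant, by uniqueness in the Cauchy problem. So the critical set contains only countably many geodesics. At all boundary points $\zeta$ outside a countable set, $G$ therefore tends to $|\zeta|^2$, and $\operatorname{Im}G$ tends to 0.

A bounded harmonic function on a bounded plane domain vanishes if it has limit 0 at all but countably many boundary points [13, Section 3.6]. So $G$ is a non-zero real constant $\kappa$ near 0. It is positive, since the fibres near $\gamma(0,\infty)$ do not meet $\gamma(0,\infty)$. For $n=\operatorname{diag}(1,-\kappa)$ we get $w^*nv=\zeta\bar\omega-\kappa=0$ on these fibres. Thus $du(n)$ vanishes on an open set, hence everywhere. □
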